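# A short proof of the complexity bounds for VRBBO, with a corrected stopping test

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimiaei and Neumaier state that their derivative-free algorithm **VRBBO-basic**, with $R=\lceil\log_2\eta^{-1}\rceil$ random directions per sweep, finds with probability $\ge1-\eta$ a point with gradient norm $\mathcal O(\varepsilon)$ in $\mathcal O(nR\varepsilon^{-2})$ function evaluations. We show that, with constants independent of the dimension $n$, this is false as printed. It becomes true if the counters in one stopping test are not reset between sweeps, and it then has a short, self-contained proof.

As in the original analysis, we assume a Lipschitz continuous gradient, a compact level set, and step length factors bounded above and below. With the corrected test we obtain $\mathcal O(n\varepsilon^{-2}+R\log(n/\varepsilon))$ evaluations, and also the stated convex and strongly convex bounds. For the unchanged algorithm, all three stated bounds hold if $R$ is at least a suitable multiple of $\log(n/(\varepsilon\eta))$.

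**Keywords** Derivative-free optimization · complexity bounds · random directions · gambler's ruin

## 1 Introduction

We want to minimize a smooth function $f:\mathbb R^n\to\mathbb R$ using only its values. The method **VRBBO-basic** of Kimiaei & Neumaier [8] searches along random lines for a prescribed decrease in $f$, and reduces the prescribed decrease when the searches stop finding it. We bound the number of function values needed to reach a point with a small gradient.

### 1.1 Related work

Konečný & Richtárik [9] analyze deterministic direct search by counting the successful steps at each step size. Both [8] and the present paper follow this scheme.

Sorting random trials into good and bad ones comes from Bandeira et al. [2] and Gratton et al. [5]. Jin et al. [7] control step sizes by a random walk. Stopping when a running count crosses a threshold is the idea of Wald's sequential test [13]. Huang & Zhang [6] prove that direct search with too few independent polling directions need not converge. Our counterexample is of a similar kind, but concerns polling in opposite pairs of directions.

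The analysis in [8] quotes an angle inequality of Pinelis [10]. Such an inequality also follows from Ball's cube slicing theorem [1], whose proof was recently simplified by Tang & Tkocz [12]. We prove the weaker estimate that we need by one integration by parts. This device is familiar from Stein's method [11], and related identities appear in [12, Section 5.1].

### 1.2 Known complexity results

**Assumptions.** Throughout the paper,

(A1) the gradient $g$ of $f$ exists on $\mathbb R^n$ and has Lipschitz constant $L$;

(A2) the level set $\mathcal L=\{x\mid f(x)\le f(x^0)\}$ of the starting point is compact.

Let $\widehat x$ be a global minimizer, $\widehat f=f(\widehat x)$, and $r_0=\max_{x\in\mathcal L}\|x-\widehat x\|$. Norms are Euclidean. The norms and directions scaled by a vector $s$ in [8] reduce to this case under $x_i\mapsto x_i/s_i$.

For other randomized direct search methods, bounds linear in $n$ are known with high probability in the nonconvex case [5], and in expectation in all three cases of Table 1 [3,4]. The main result of [8] is its Theorem 3, and its Theorems 4 and 5 are the convex and strongly convex versions. They assert the third column of Table 1, with probability $\ge1-\eta$, for $R=\lceil\log_2\eta^{-1}\rceil$.

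| case | goal | stated in [8] | proved here (corrected test) |
|---|---|---|---|
| nonconvex | $\Vert g\Vert=\mathcal O(\varepsilon)$ | $\mathcal O(nR\varepsilon^{-2})$ | $\mathcal O(n\varepsilon^{-2}+R\log(n/\varepsilon))$ |
| convex | also $f-\widehat f=\mathcal O(r_0\varepsilon)$ | $\mathcal O(nR\varepsilon^{-1})$ | $\mathcal O(n\varepsilon^{-1}+R\log(n/\varepsilon))$ |
| $\sigma$-strongly convex | also $f-\widehat f=\mathcal O(\varepsilon^2/\sigma)$ | $\mathcal O(nR\log(n/\varepsilon))$ | $\mathcal O((n+R)\log(n/\varepsilon))$ |

Table 1: Numbers of function evaluations.

We take $0<\varepsilon\le\frac12$ and $0<\eta<1$. Implied constants may depend on $L$, $f(x^0)-\widehat f$, $r_0$, $\sigma$, the fixed tuning parameters, and the constants in the hypotheses. They do not depend on $n,\varepsilon,\eta,R$.

### 1.3 Our contribution

**A necessary correction.** We do not prove Theorem 3 of [8] literally, because it fails for $f(x)=\frac12\|x\|^2$ (Proposition 4). We change one stopping test and keep the parameter choices and conclusions of [8].

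**A short proof.** Sections 2–4 prove the last column of Table 1 under (A1), (A2) and a step length assumption (A3) that also underlies the proofs in [8]. The only probabilistic tool quoted there is the maximal inequality for nonnegative supermartingales. Pinelis's theorem and the three three-way case distinctions of [8] are not needed, and the two convex cases share one proof.

**The unchanged algorithm.** Section 5 keeps the original test. It proves the third column of Table 1 when $R$ is enlarged by a term of order $\log(n/\varepsilon)$. It also proves the nonconvex bound with the original $R$, provided that the outer stopping rule is switched off, the minimal step length has order $\varepsilon/\sqrt n$, and extrapolation never gives back a gain.

## 2 The line search

### 2.1 Probing a line

We use only the following properties of the line search in [8]. It starts from the current best point $x$, with a threshold $\Delta>0$ and a length $\delta>0$ determined by the past. It draws $u$ uniformly from $[-1,1]^n$, independently of the past, and puts $p=\delta u/\|u\|$. With a fixed $\gamma\in(0,1)$, there are two outcomes.

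- The search **fails** if $f(x\pm p)\ge f(x)-\gamma\Delta$ for both signs. Then $x$ is kept.
- Otherwise it **succeeds**. After at most $E$ extrapolations, $x$ is replaced by a point of $x+\mathbb Rp$ with value below $f(x)-\gamma\Delta$.

Here $E$ is fixed, so a search costs $\mathcal O(1)$ evaluations. Writing $g=g(x)$, we have from (A1)

$$|f(x\pm p)-f(x)\mp g^Tp|\le\tfrac12L\delta^2. \tag{1}$$

Using both signs gives

$$|g^Tp|\le\Delta+\tfrac12L\delta^2\qquad\text{if the search fails.} \tag{2}$$

### 2.2 Good and bad directions

**Proposition 1** *If $\|q\|=1$ and $a>0$, then $\Pr(|q^Tu|<a)\le\sqrt{2a}$.*

*Proof* Let $A$ be the event $|q^Tu|<a$, let $P=\Pr(A)$, and put $\psi=\max(-a,\min(q^Tu,a))$. Then $\psi$ is Lipschitz continuous and $\partial\psi/\partial u_i=q_i1_A$ almost everywhere. Since $1-|u_i|$ vanishes at $u_i=\pm1$, integration by parts in $u_i$ gives

$$q_i\,\mathbf E\big[(1-|u_i|)1_A\big]=\mathbf E[\psi\operatorname{sign}u_i].$$

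The variable $1-|u_i|$ is uniform on $[0,1]$, so its integral over $A$ is at least $\int_0^Pt\,dt=P^2/2$. Multiplying by $q_i$ and summing, we get

$$\frac{P^2}2\le\mathbf E\Big[\psi\sum_iq_i\operatorname{sign}u_i\Big]\le a,$$

because $|\psi|\le a$ and the sum has second moment $1$. $\square$

Let $Q>1$ be the fixed factor by which the algorithm reduces its threshold. Put $w=8Q$ and $a=\frac12(1+w)^{-2}$. Call a search **good** if $|g^Tu|\ge a\|g\|$, and **bad** otherwise. By Proposition 1, a search is bad with probability at most $1/(1+w)$, given the past. Since $\|u\|\le\sqrt n$,

$$\|g\|\le\frac{\sqrt n}{a\delta}\,|g^Tp|\qquad\text{if the search is good.} \tag{3}$$

The next statement is the classical gambler's ruin estimate.

**Proposition 2** *Count the searches made after some stopping time. Given the past, the probability that the bad ones ever outnumber the good ones by $R$ is at most $w^{-R}$.*

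*Proof* Let $D_j$ be the number of bad minus the number of good searches among the first $j$, kept constant once the algorithm has stopped. Each search multiplies $w^{D_j}$ by a factor with conditional mean at most

$$\frac1{1+w}\,w+\frac w{1+w}\,w^{-1}=1.$$

Hence $w^{D_j}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it reaches $w^R$ with probability at most $w^{-R}$. $\square$

## 3 The descent algorithm

### 3.1 Two stopping tests

Put $\Delta_k=Q^{1-k}\Delta_{\max}$ with $\Delta_{\max}$ fixed. Given $\Delta_{\min}\le\Delta_{\max}$, let $K\ge1$ be the first index with $\Delta_K\le\Delta_{\min}$. A **sweep** consists of $R$ consecutive line searches. Sweeps and stages are called **MLS-basic** and **FDS-basic** in [8]. As there, we assume that the evaluation budget is never exhausted.

> **Algorithm VRBBO-basic.** For $k=1,\dots,K$, perform **stage** $k$: starting at $x^{k-1}$, make sweeps with threshold $\Delta_k$ until, at the end of a sweep,
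> $$\#\text{failures}-\#\text{successes}\ge R.$$
> Let $x^k$ be the best point at that time.
>
> - **Original test:** the counters are reset before every sweep.
> - **Corrected test:** the counters are reset only before every stage.

The original test thus ends a stage at the first sweep without a success, as in [8]. The step length is that of [8, (23)],

$$\delta=\max\Big(\delta_{\min},\ \min\big(\sqrt{\alpha\gamma_\delta\Delta_k/\lambda},\ \delta_{\max}\big)\Big),$$

with fixed $\gamma_\delta,\delta_{\max}>0$, an adaptive factor $\alpha$, and an estimate $\lambda$ of $L$. We assume that

(A3) $\alpha$ and $\lambda$ stay in a fixed compact subinterval of $(0,\infty)$.

The proofs in [8] work with $\alpha=1$ and $0<\lambda^0\le\lambda\le\lambda^0+L$, a special case of (A3). Remark 1 shows how to drop the upper bound on $\alpha$.

The parameter conditions of [8], with larger $R$ also allowed, are

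$$\Delta_{\min}=\Theta(\varepsilon^2/n),\qquad\delta_{\min}=\mathcal O(\varepsilon/\sqrt n),\qquad R\ge\log_2\eta^{-1}. \tag{4}$$

They give

$$\Delta_K=\Theta(\varepsilon^2/n),\qquad K=\mathcal O(\log(n/\varepsilon)),\qquad w^{-R}\le\eta/(4Q). \tag{5}$$

### 3.2 A single stage

Put $e_k=f(x^k)-\widehat f$, and let $S_k$ be the number of successes in stage $k$. Each success gains more than $\gamma\Delta_k$, so

$$S_k\le\frac{e_{k-1}-e_k}{\gamma\Delta_k},\qquad S:=\sum_{k=1}^KS_k\le\frac{e_0}{\gamma\Delta_K}. \tag{6}$$

Call a stage **certified** if a good search fails in it.

**Proposition 3** *Assume (A1)–(A3) and (4).*

*(i) If stage $k$ is certified, one of its best points $x$ has $\|g(x)\|=\mathcal O(\sqrt{n\Delta_k})$.*

*(ii) With the corrected test, stage $k$ ends after at most $2S_k+2R$ searches. Given the earlier stages, it is certified with probability at least $1-\eta/(4Q)$.*

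*Proof* (i) Since $\delta_{\min}=\mathcal O(\sqrt{\Delta_K})$ and $\Delta_K\le\Delta_k\le\Delta_{\max}$, (A3) gives $\delta=\Theta(\sqrt{\Delta_k})$. Now insert (2) into (3).

(ii) Before each sweep, the failures lead the successes by less than $R$, so their lead never reaches $2R$. There are finitely many successes because $f$ is bounded below. This proves the first claim.

If the stage is not certified, then every failure is bad and every good search is a success. At the end of the stage the bad searches therefore outnumber the good ones by at least $R$. Apply Proposition 2 and (5). $\square$

## 4 Complexity analysis with the corrected test

### 4.1 The nonconvex case

**Theorem 1** *Assume (A1)–(A3) and (4). With the corrected test, **VRBBO-basic** always stops after $\mathcal O(n\varepsilon^{-2}+R\log(n/\varepsilon))$ evaluations. With probability $\ge1-\eta$, one of its best points $x$ satisfies $\|g(x)\|=\mathcal O(\varepsilon)$.*

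*Proof* By Proposition 3(ii) there are at most $2S+2RK$ searches, and (5) and (6) turn this into the stated bound. Stage $K$ is certified with probability $\ge1-\eta$. It then contains a best point with $\|g(x)\|=\mathcal O(\sqrt{n\Delta_K})=\mathcal O(\varepsilon)$. $\square$

### 4.2 The convex and strongly convex cases

Now suppose that

$$f(y)\ge f(x)+g(x)^T(y-x)+\tfrac\sigma2\|y-x\|^2\qquad(x,y\in\mathcal L),$$

with $\sigma=0$ in the convex case and $\sigma>0$ in the strongly convex case. Taking $y=\widehat x$ and $r=\|x-\widehat x\|$ gives $0\le f(x)-\widehat f\le r\|g(x)\|-\sigma r^2/2$. Hence

$$f(x)-\widehat f\le r_0\|g(x)\|, \tag{7}$$

$$f(x)-\widehat f\le\frac{\|g(x)\|^2}{2\sigma},\qquad\|x-\widehat x\|\le\frac{2\|g(x)\|}\sigma\qquad\text{if }\sigma>0. \tag{8}$$

**Theorem 2** *In the setting of Theorem 1, each of the following holds with probability $\ge1-\eta$.*

*(i) In the convex case, the algorithm stops after $\mathcal O(n\varepsilon^{-1}+R\log(n/\varepsilon))$ evaluations and has found $x$ with $\|g(x)\|=\mathcal O(\varepsilon)$ and $f(x)-\widehat f=\mathcal O(r_0\varepsilon)$.*

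*(ii) In the strongly convex case, it stops after $\mathcal O((n+R)\log(n/\varepsilon))$ evaluations and has found $x$ with $\|g(x)\|=\mathcal O(\varepsilon)$, $f(x)-\widehat f=\mathcal O(\varepsilon^2/\sigma)$ and $\|x-\widehat x\|=\mathcal O(\varepsilon/\sigma)$.*

*Proof* Let $\beta=\frac12$ in case (i) and $\beta=1$ in case (ii), and put $b_k=B(n\Delta_k)^\beta$ for $0\le k\le K$. The best function value never increases. By Proposition 3(i), (7) and (8), we can therefore choose the constant $B$ so that $e_0\le b_0$, and $e_k\le b_k$ whenever stage $k$ is certified.

The excess $X_k=\max(e_k-b_k,0)$ vanishes for $k=0$ and for certified stages. Otherwise it is at most $e_{k-1}\le b_{k-1}+X_{k-1}$. Since $b_{k-1}\le Qb_k$, Proposition 3(ii) and induction give

$$\mathbf EX_k\le\frac\eta{4Q}\,(b_{k-1}+\mathbf EX_{k-1})\le\frac\eta2\,b_k.$$

By Markov's inequality, $\sum_{k<K}X_k/\Delta_k\le\sum_{k<K}b_k/\Delta_k$ with probability $\ge1-\eta/2$. In that event, (6) yields

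$$S\le\frac Q\gamma\sum_{k=0}^{K-1}\frac{b_k+X_k}{\Delta_k}\le\frac{2QB}\gamma\,n^\beta\sum_{k=0}^{K-1}\Delta_k^{\beta-1}. \tag{9}$$

This is $\mathcal O(\sqrt{n/\Delta_K})=\mathcal O(n/\varepsilon)$ for $\beta=\frac12$, and $\mathcal O(nK)$ for $\beta=1$. As there are at most $2S+2RK$ searches, the evaluation bounds follow. Stage $K$ is certified with probability $\ge1-\eta/2$, and then Proposition 3(i), (7) and (8) supply the point $x$. $\square$

**Remark 1** The upper bound on $\alpha$ can be removed from Theorems 1 and 2. In [8], position $t$ of a sweep has its own factor $\alpha_t$, initially $1$. A failure replaces it by $\max(\alpha_t/\gamma_e,\alpha_{\min})$, where $0<\alpha_{\min}<1<\gamma_e$. A success replaces it by the accepted step size, which lies in $[\alpha_{\min},\gamma_e^E\max(1,\alpha_t)]$.

Let the corrected test count only searches started with $\alpha_t\le1$. This condition is known before $u$ is drawn, so Propositions 2 and 3 apply to the counted searches. The quantity $\sum_t\max(0,\lceil\log_{\gamma_e}\alpha_t\rceil)$ starts at $0$. It rises only at successes, by at most $E$, and it drops by $1$ at each uncounted failure. There are thus at most $ES$ uncounted failures and at most $(E+2)S+2RK$ searches, which gives the same bounds.

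## 5 The original test

### 5.1 A counterexample

Theorem 1(ii) of [8] bounds the probability that a given sweep fails at a point with a large gradient. The proof of Theorem 2(ii) there applies this bound to the last sweep of a stage. But that sweep is selected, among many, precisely because it failed. The next result shows that this gap cannot be closed.

**Proposition 4** *Fix $\varepsilon$, $R$ and the tuning parameters, and let $\Delta_{\min}=\Theta(\varepsilon^2/n)$. Let $f(x)=\frac12\|x\|^2$ and $\|x^0\|=1$. With the original test and any step lengths, the probability that all evaluated points satisfy $\|g\|\ge\frac12$ tends to $1$ as $n\to\infty$.*

Here $L=\sigma=r_0=1$ and $e_0=\frac12$ for every $n$. A bound $\|g\|\le C\varepsilon$ with $C$ independent of $n$ and $\varepsilon$ is therefore refuted by taking $\varepsilon<1/(2C)$. This applies to each of Theorems 3–5 of [8].

*Proof* Every best point has $\|x\|\le1$. The largest possible gain on the line $x+\mathbb Ru$ is

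$$Y=\frac{(x^Tu)^2}{2\|u\|^2}.$$

By symmetry $\mathbf E[uu^T/\|u\|^2]=I/n$, so $Y$ has conditional mean at most $1/(2n)$.

Choose $b\in(0,1]$, independent of $n$, with $2b^2/n\le\gamma\Delta_K$. If $|x^Tu|\le b$ and $\|u\|^2\ge n/4$, then $Y\le\gamma\Delta_K$ and the search fails.

Convolutions of symmetric unimodal distributions are symmetric and unimodal [14], so this is true of the distribution of $x^Tu$. Its variance is at most $\frac13$. With Chebyshev's inequality we obtain

$$\Pr(|x^Tu|\le b)\ge b\Pr(|x^Tu|\le1)\ge2b/3.$$

Moreover, $\|u\|^2/n\to\frac13$ in probability. For large $n$, each search thus fails with conditional probability $\ge b/2$, and each sweep ends its stage with conditional probability $\ge(b/2)^R$.

The total number $T$ of searches therefore satisfies $\mathbf ET\le RK(2/b)^R$, which grows only like $\log n$. Whether search $j$ takes place is determined by the past, so

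$$\mathbf E\sum_{j\le T}Y_j\le\frac{\mathbf ET}{2n}\to0.$$

Every evaluated point has $f\ge\frac12-\sum_{j\le T}Y_j$. By Markov's inequality, with probability tending to $1$ they all have $f\ge\frac18$, that is, $\|g\|\ge\frac12$. $\square$

### 5.2 Bounds for the unchanged algorithm

**Theorem 3** *Assume (A1)–(A3), and use the original test.*

*(i) Suppose that (4) holds and that $4^R\ge M$, where $M:=K+e_0/(\gamma\Delta_K)=\mathcal O(n\varepsilon^{-2})$. Then Theorems 1 and 2 hold with the evaluation bounds $\mathcal O(nR\varepsilon^{-2})$, $\mathcal O(nR\varepsilon^{-1})$ and $\mathcal O(nR\log(n/\varepsilon))$, respectively.*

*(ii) Suppose that $\Delta_{\min}=0$, so that the stages continue indefinitely, that $\delta_{\min}=\Theta(\varepsilon/\sqrt n)$, and that $R\ge\log_2\eta^{-1}$. Suppose also that each success returns a point at least as good as one of the points $x\pm p$ that passed the decrease test. Then, with probability $\ge1-\eta$, a point with $\|g\|=\mathcal O(\varepsilon)$ is found within $\mathcal O(nR\varepsilon^{-2})$ evaluations.*

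For $R=\lceil\log_2\eta^{-1}\rceil$, part (i) gives the statements of [8] whenever $\eta\le M^{-1/2}$. The choice $\Delta_{\min}=0$ in part (ii) is the one used in the experiments of [8].

*Proof* (i) Every sweep contains a success or ends a stage, so there are at most $S+K\le M$ sweeps. Given the past, a sweep consists only of bad searches with probability at most $8^{-R}$. Except with probability $M8^{-R}\le2^{-R}\le\eta$, every sweep therefore contains a good search.

In that event, each stage is certified by its last sweep. Proposition 3(i) supplies the required point. In the convex cases all $X_k$ vanish, so (9) holds. The evaluation bounds follow from (6) and (9), since there are at most $R(S+K)$ searches.

(ii) The stages with $\Delta_k>\delta_{\min}^2$ contain at most $e_0/(\gamma\delta_{\min}^2)$ successes. As in (i), they cost $\mathcal O(nR\varepsilon^{-2})$ evaluations. Afterwards $\delta=\Theta(\delta_{\min})$. Put $m=\lceil e_0/\delta_{\min}^2\rceil=\mathcal O(n\varepsilon^{-2})$. By Proposition 2, with probability $\ge1-\eta$ more than $m$ of the next $2m+R$ searches are good.

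Suppose that one of them has $|g^Tp|>\delta_{\min}^2+\frac12L\delta^2$. By (1), one of the points $x\pm p$ is worse than $x$, and the other is better by more than $\delta_{\min}^2\ge\gamma\Delta_k$. The search then gains more than $\delta_{\min}^2$, which can happen at most $m$ times. Hence some good search has $|g^Tp|\le\delta_{\min}^2+\frac12L\delta^2$, and (3) gives $\|g\|=\mathcal O(\sqrt n\,\delta_{\min})=\mathcal O(\varepsilon)$. $\square$

## 6 Conclusion

For fixed $R$, the original test can end the stages of **VRBBO-basic** too early. If a stage instead runs until its failures exceed its successes by $R$, then with high probability a good direction has failed, and this bounds the gradient. The same test bounds the failures in terms of the successes, and this bounds the cost. Under (A1)–(A3) and the parameter choices of [8], these two facts give all three complexity bounds stated there.

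## References

1. K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* **97** (1986), 465–473.
2. A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.* **24** (2014), 1238–1264.
3. E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. arXiv:1902.03591 (2019).
4. K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Revisiting theoretical guarantees of direct-search methods. arXiv:2403.05322 (2024).
5. S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.* **25** (2015), 1515–1541.
6. C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320 (2026).
7. B. Jin, K. Scheinberg, and M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. arXiv:2303.06838 (2023).
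8. M. Kimiaei and A. Neumaier. Efficient global unconstrained black box optimization. Manuscript, August 1, 2021. All numbering and comments above refer to this version.
9. J. Konečný and P. Richtárik. Simple complexity analysis of simplified direct search. arXiv:1410.0390 (2014).
10. I. Pinelis. A probabilistic angle inequality. MathOverflow; quoted as Theorem 6 in [8].
11. C. Stein. *Approximate Computation of Expectations.* Institute of Mathematical Statistics (1986).
12. C. Tang and T. Tkocz. Szarek and Ball made simple. arXiv:2610.28384 (2026).
13. A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.* **16** (1945), 117–186.
14. A. Wintner. *Asymptotic Distributions and Infinite Convolutions.* Edwards Brothers (1938).
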